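# A Converse to Danskin's Theorem for Adversarial Training with Local Attacks

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarial training runs an attack, freezes the perturbations it returns, and differentiates the loss in the weights. We call an attack conservative if the mean of this update is a gradient on every smooth problem. We determine the largest objective that a conservative local attack can have. Suppose that the losses have curvature at most $H$ in the perturbation. Suppose also that the attack cannot leave $K$ seed-dependent points, its anchors, when the loss is constant around them. The starts of projected gradient ascent are an example. We prove that on every loss the objective is at most the expected best value of a quadratically penalized maximization from these points. The number of ascent steps does not enter. A proximal multi-start attack approaches the bound on all losses at once. On a $d$-dimensional cube, a conservative attack that gains a fixed fraction of the optimum on all affine losses needs exponentially many anchors, and random search has the optimal exponent. We give one smooth problem on which training cycles for every attack with this gain and subexponentially many anchors. Finally, unless NP = RP, no polynomial-time attack with this gain is conservative on all one-hidden-layer ReLU networks with a linear skip connection, even if it reads the weights.

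***Keywords*:** minimax optimization; adversarial training; Danskin's theorem; conservative vector fields; entropic regularization; computational hardness.

## 1 Introduction

The usual justification of adversarial training is Danskin's theorem (Danskin, 1967; Madry et al., 2018). At a unique worst-case perturbation, the weight gradient of the loss is the gradient of the worst-case loss. Practical attacks, such as projected gradient ascent (PGD), need not find the worst case. One may still hope that training descends some weaker objective defined by the attack.

Sert (2026) makes the difficulty concrete. An entropy-regularized adversary with a fixed base measure has a smooth objective, and training descends it. A uniform base measure is weak in high dimension. Smoothed minimax adversarial training (SMAT) therefore takes the endpoints of $K$ PGD chains as its base measure. Those endpoints move with the weights, while the convergence theory keeps them fixed. That paper leaves this gap open and notes that ordinary PGD training shares it.

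We ask how much an attack can gain by adapting to the network if training is to remain a gradient method. For local attacks on losses of curvature at most $H$, the answer is exact. Let $z_1,\dots,z_K$ be the points that the attack visits on a flat loss, and let $\Delta$ be the perturbation set. The supremum of the possible objectives at a loss $f$ is

$$\mathbb E\max_{k\le K}\ \max_{\delta\in\Delta}\Big\{f(\delta)-\frac H2\|\delta-z_k\|^2\Big\}.$$

With no curvature bound this becomes $\mathbb E\max_k f(z_k)$, so adaptation gains nothing over fixed candidates. We prove the following results.

- We show that a conservative attack has an explicit objective. Every other attack can produce any prescribed smooth, bounded mean update with bounded derivatives (Theorem 2).
- We prove the bound above for all conservative attacks with anchors $z_k$ (Theorem 3). A proximal variant of SMAT approaches it uniformly (Theorem 4).
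- We determine the sharp exponential number of anchors that a conservative attack needs to gain a fixed fraction on affine losses over a cube (Theorem 7).
- We construct a single problem on which all attacks with this gain and subexponentially many anchors make training cycle (Theorem 8).
- We rule out polynomial-time conservative attacks with this gain on one-hidden-layer ReLU networks with a skip connection, unless NP = RP (Theorem 9).

The negative results are worst-case statements. Section 2 discusses earlier work. Section 3 proves the exact bound, Section 4 draws its consequences and lists the limitations, and Section 5 summarizes.

## 2 Related Work

Three bodies of work bear on the question. Section 2.1 treats convergence of adversarial training, Section 2.2 regularized adversaries, and Section 2.3 the integrability of approximate maximizers.

### 2.1 Convergence of adversarial training

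Wang et al. (2019) and Jin et al. (2020) prove stationarity up to an error set by the quality of the inner maximization. Gao et al. (2019) bound the attacked loss of wide networks. Latorre et al. (2023) show that even an exact maximizer may not give a descent direction when it is not unique. Fiez et al. (2021) obtain a descent method against a smooth attack by differentiating through its steps, which changes the update. Spurious cycles are known for a broad family of descent-ascent methods (Hsieh et al., 2021). Joint stationary points of nonconvex-nonconcave games are also hard to find (Bernasconi et al., 2026; Daskalakis et al., 2021). Our question concerns the frozen-perturbation update, and it allows any objective and any local attack.

### 2.2 Regularized adversaries

Entropy-regularized adversaries with a fixed base measure have log-mean-exp objectives (Meunier et al., 2021; Sert, 2026). Sinha et al. (2018) subtract a quadratic penalty that exceeds the curvature of the loss, and obtain a tractable inner problem and a smooth objective. The attack in Section 3.4 combines these two known devices. Our contribution is the converse, which shows that the combination is optimal on each loss. Its proof uses the double envelope of Lasry & Lions (1986). The plateaus in our constructions are a form of gradient masking (Athalye et al., 2018).

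### 2.3 Integrability of approximate maximizers

Choice rules that are gradients of potentials appear in game theory (Hofbauer & Sandholm, 2002) and in mechanism design, where truthfulness corresponds to a convex potential (Rochet, 1987). The closest precedents come from the latter field. Nisan & Ronen (2007) show that truthful VCG-based auctions must essentially maximize over a fixed range. They deduce that solving certain easy instances forces exact optimization. Dobzinski (2016) relates value queries to menu size for deterministic truthful mechanisms, and Dughmi & Vondrák (2011) give query lower bounds for randomized ones. Theorems 3 and 9 share this outlook. Our attacks are randomized, their potentials need not be convex, and the bound is exact at each curvature level. In learning, Sutskever & Tieleman (2010) showed that one particular update, contrastive divergence, is not a gradient. We know of no earlier bound like Theorem 3.

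## 3 Methodology

Section 3.1 defines the model, and Section 3.2 identifies the attacks that have an objective. Section 3.3 bounds that objective, and Section 3.4 shows that the bound is sharp. Section 3.5 gives an algorithm with finite chains.

### 3.1 Problem setting

Let $\Delta\subset\mathbb R^d$ be compact and convex, with nonempty interior and diameter $D$. Unmarked norms are Euclidean. Let $X$ be the Banach space of functions on $\Delta$ with Lipschitz gradient. For $0<H<\infty$, put

$$\mathcal F_H=\{f\in X:\ f-\tfrac H2\|\cdot\|^2\text{ is concave}\},\qquad \mathcal F_\infty=X.$$

We fix $H\in(0,\infty]$. The class $\mathcal F_H$ is convex, contains all affine functions, and is closed under adding constants. Its members represent the loss of one example as a function of the perturbation.

An *attack* $A$ is a measurable rule that maps a loss $f\in\mathcal F_H$ and a random seed $\omega$ to a probability measure $A(f,\omega)$ on $\Delta$. The measure may be one point or a weighted list of candidates. For continuous $h$, write

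$$\langle A(f),h\rangle=\mathbb E_\omega\int_\Delta h\,\mathrm dA(f,\omega).$$

A *smooth problem* consists of a random example $\xi$ and a measurable family of losses $\ell_\xi(\theta,\cdot)\in\mathcal F_H$, with $\theta\in\mathbb R^p$. We require $\theta\mapsto\ell_\xi(\theta,\cdot)$ to be $C^2$ into $X$, and bounded with two derivatives uniformly in $\theta$ and $\xi$. Training draws a fresh example and an independent seed at each iteration, and sets

$$\theta_{t+1}=\theta_t-\eta_tg_t,\qquad g_t=\int_\Delta\nabla_\theta\ell_{\xi_t}(\theta_t,\cdot)\,\mathrm dA\big(\ell_{\xi_t}(\theta_t,\cdot),\omega_t\big).\tag{1}$$

The *mean update* $V_A(\theta)$ is the expectation of $g_t$ when $\theta_t=\theta$.

We need only one consequence of locality.

**Definition 1 (Anchors).** Points $z_1,\dots,z_K\in\Delta$, depending measurably on $\omega$ alone, are *anchors* of $A$ if the following holds. Whenever $f$ equals a single constant on a relatively open set containing all the $z_k$, the measure $A(f,\omega)$ is supported on these points.

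PGD and SMAT, with the convention $\operatorname{sign}0=0$, have their $K$ starts as anchors for every chain length. More generally, consider an algorithm that queries values and derivatives at $N$ adaptively chosen points and returns some of those points. Suppose that adding a constant to the loss does not change its behaviour. Its $N$ queries on the zero loss are then anchors, by induction on the queries.

### 3.2 Attacks that have an objective

A *path* is a continuous, piecewise $C^2$ map $F$ from a compact interval into $X$, with values in $\mathcal F_H$. The *work* of $A$ along it is

$$W_A(F)=\int\langle A(F_s),F_s'\rangle\,\mathrm ds.$$

Work is unchanged by increasing smooth reparametrizations. A *loop* is a closed path. By stopping at its corners, we may parametrize any loop as a periodic $C^2$ map.

**Definition 2 (Conservative attacks and their value).** An attack is *conservative* if its work around every loop is zero. The *value* of any attack at $f$ is its work along the segment from $0$ to $f$:

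$$\Psi_A(f)=\int_0^1\langle A(tf),f\rangle\,\mathrm dt.\tag{2}$$

The value recovers the usual training objectives. If positive rescaling of $f$ does not change the attack, then $\Psi_A(f)$ is the expected loss it attains. This covers exact maximization and sign-based PGD. For the Gibbs adversary with base measure $\nu$ and temperature $\tau$, the integrand is the derivative of $t\mapsto\tau\log\mathbb E_\nu e^{tf/\tau}$. Hence $\Psi_A(f)=\tau\log\mathbb E_\nu e^{f/\tau}$. The endpoints $\delta_k$ of SMAT do not depend on $t>0$, so its value is

$$\Psi_{\rm SMAT}(f)=\mathbb E\ \tau\log\frac1K\sum_ke^{f(\delta_k)/\tau}.\tag{3}$$

This is the expected per-step objective of Sert (2026).

**Proposition 1 (The value is the objective).** Let $A$ be conservative. On every smooth problem, $R_A(\theta)=\mathbb E\,\Psi_A(\ell_\xi(\theta,\cdot))$ is Lipschitz, and $V_A=\nabla R_A$ almost everywhere.

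*Proof.* Close any path from $f$ to $g$ by two segments through $0$. This shows that its work is $\Psi_A(g)-\Psi_A(f)$. Apply this to $s\mapsto\ell_\xi(\theta+su,\cdot)$ and average over $\xi$:

$$R_A(\theta+u)-R_A(\theta)=\int_0^1\langle V_A(\theta+su),u\rangle\,\mathrm ds.$$

Since $V_A$ is bounded, $R_A$ is Lipschitz. Lebesgue differentiation along coordinate lines and Fubini's theorem identify its gradient. ▫

For every other attack, the risk places no constraint on the mean update.

**Theorem 2 (Every other attack is universal).** Suppose that $A$ is not conservative. Let $V:\mathbb R^p\to\mathbb R^p$ and $r:\mathbb R^p\to\mathbb R$ be smooth and bounded, with bounded derivatives of every order. There is a smooth problem with $V_A=V$ everywhere, in which the law of the function $\ell_\xi(\theta,\cdot)-r(\theta)$ does not depend on $\theta$.

In that problem the clean risk, the attacked risk, and the worst-case risk each equal $r$ plus a constant. The choice $V=-\nabla r$ makes training ascend all three. The proof borrows the universal connection of Narasimhan & Ramanan (1961).

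*Proof.* Take a $2\pi$-periodic $C^2$ loop $F$ with work $c\ne0$. Let $\chi:[0,\infty)\to[0,1]$ be smooth, zero on $[0,1/2]$, and one on $[1,\infty)$. For $\rho>0$ and $w\in\mathbb C$, put

$$Q(w)=\chi(|w|/\rho)\,F_{\arg w},\qquad \Omega_w(h)=\langle A(Q(w)),\mathrm DQ(w)h\rangle.$$

The map $Q$ is $C^2$ with values in $\mathcal F_H$, and $\Omega_w$ is real-linear in $h\in\mathbb C$.

Let $\xi$ be uniform on the unit sphere of $\mathbb C^{2p}$, and write $(y,\xi)=\sum_jy_j\bar\xi_j$. For a unit vector $y$, the law of $w=(y,\xi)$ does not depend on $y$. Almost surely $w\ne0$, and its argument is uniform. Put $\kappa=\mathbb E\,\Omega_w(\mathrm iw)$. We have $\mathrm DQ(w)(\mathrm iw)=\chi(|w|/\rho)F'_{\arg w}$, and $Q(w)=F_{\arg w}$ when $|w|\ge\rho$. Bounded convergence gives $\kappa\to c/2\pi$ as $\rho\to0$. Fix $\rho$ with $\kappa\ne0$.

Let $U=V-\nabla r$ and $B>2\sup\|U\|$. Define a unit vector $y(\theta)\in\mathbb C^{2p}$ and a loss by

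$$y_{j,\pm}(\theta)=\sqrt{\frac{1\pm U_j(\theta)/B}{2p}}\ e^{\pm\mathrm ipB\theta_j/\kappa},\qquad \ell_\xi(\theta,\cdot)=Q\big((y(\theta),\xi)\big)+r(\theta).$$

This is a smooth problem with the stated invariance of law. Direct differentiation gives $(\partial_jy,y)=\mathrm iU_j/\kappa$. Hence

$$(\partial_jy,\xi)=(U_j/\kappa)\,\mathrm iw+(y^\perp,\xi),$$

where $y^\perp$ is complex-orthogonal to $y$. Reflecting $\xi$ in the complex line through $y$ preserves its law, preserves $w$, and negates $(y^\perp,\xi)$. That term therefore contributes zero to the mean update. Coordinate $j$ of $V_A$ is $(U_j/\kappa)\,\mathbb E\,\Omega_w(\mathrm iw)+\partial_jr=V_j$. ▫

Taking $V$ with nonzero curl shows that an attack is conservative exactly when its mean update is almost everywhere a gradient on every smooth problem.

### 3.3 How large the objective can be

For $\gamma>0$ and $z\in\mathbb R^d$, define the penalized maximum

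$$f^\gamma(z)=\max_{\delta\in\Delta}\Big\{f(\delta)-\frac\gamma2\|\delta-z\|^2\Big\}.\tag{4}$$

On $\Delta$ we set $f^\infty=f$. The next theorem is our main result.

**Theorem 3 (Converse to Danskin's theorem).** For every $f\in\mathcal F_H$ and $\rho>0$ there is a loop $F$ such that every attack $A$ with anchors $z_1,\dots,z_K$ satisfies

$$W_A(F)\ \ge\ \Psi_A(f)-\mathbb E\max_kf^H(z_k)-\rho.\tag{5}$$

In particular, if $A$ is conservative, then

$$\Psi_A(f)\le\mathbb E\max_kf^H(z_k)\qquad\text{for every }f\in\mathcal F_H.\tag{6}$$

The loop floods the graph of $f$ from below, keeping the curvature at most $H$. Once all anchors lie on the rising plateau, the attack must stay there and collect the full rise.

*Proof.* As $\gamma\uparrow H$, the function $f^\gamma$ tends to $f^H$ uniformly on $\Delta$. For finite $H$ the difference is at most $(H-\gamma)D^2/2$. For $H=\infty$ it is at most $\operatorname{Lip}(f)^2/(2\gamma)$. Choose finite numbers $0<\gamma<\gamma'\le H$ with $f^\gamma\le f^H+\rho/2$ on $\Delta$. For a level $M\in\mathbb R$, define

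$$g_M(\delta)=\min_{z\in\mathbb R^d}\Big\{\max\{f^\gamma(z),M\}+\frac{\gamma'}2\|z-\delta\|^2\Big\}.$$

These functions have four properties.

1. *Each $g_M$ belongs to $\mathcal F_H$.* By (4), $f^\gamma+\frac\gamma2\|\cdot\|^2$ is a maximum of affine functions. Hence $u=\max\{f^\gamma,M\}+\frac{\gamma'}2\|\cdot\|^2$ is $(\gamma'-\gamma)$-strongly convex. Its conjugate $u^*$ is convex with Lipschitz gradient, and $g_M(\delta)=\frac{\gamma'}2\|\delta\|^2-u^*(\gamma'\delta)$.
2. *We have $g_M\ge f$ on $\Delta$.* This follows from $f^\gamma(z)\ge f(\delta)-\frac\gamma2\|z-\delta\|^2$ and $\gamma'>\gamma$.
3. *The function $g_M$ is nondecreasing in $M$.* The expression being minimized is nondecreasing in $M$.
4. *We have $g_M=M$ wherever $f^\gamma\le M$.* Always $g_M\ge M$, and the choice $z=\delta$ gives the reverse inequality there.

Choose equally spaced levels $\min f=M_0\le\dots\le M_n=\max f$, with spacing $h\le\rho/2$. Since $f^\gamma\le\max f$, property 4 makes $g_{M_n}$ the constant $M_n$. Let $F$ be the polygon

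$$0\to f\to g_{M_0}\to g_{M_1}\to\dots\to g_{M_n}\to0.$$

It lies in the convex set $\mathcal F_H$ and does not depend on $A$.

The first side has work $\Psi_A(f)$. The second has nonnegative work, because $g_{M_0}-f\ge0$. The last has work $-M_n$, because the attack returns a probability measure.

Put $Y=\max_kf^\gamma(z_k)$, which lies in $[M_0,M_n]$. Consider the side from $g_{M_i}$ to $g_{M_{i+1}}$. Its increment is nonnegative everywhere by property 3. On the relatively open set $\{f^\gamma<M_i\}$, every loss on this side is constant and the increment equals $h$. If $Y<M_i$, that set contains all anchors, so the attack is supported in it. The work on this side is therefore at least $h\,\mathbb P(Y<M_i)$.

For every $Y\in[M_0,M_n]$ we have $h\sum_{i<n}\mathbf 1\{Y<M_i\}\ge M_n-Y-h$. Adding all sides gives

$$W_A(F)\ge\Psi_A(f)+(M_n-\mathbb EY-h)-M_n=\Psi_A(f)-\mathbb EY-h.$$

The choices of $\gamma$ and $h$ give (5). For a conservative attack the left side is zero, and $\rho\to0$ gives (6). ▫

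The proof places no limit on the computation that the attack performs on a loss that is not flat at its anchors. It also assumes no continuity of the attack.

### 3.4 An attack that approaches the bound

Draw $z_1,\dots,z_K$ from any fixed joint law on $\Delta^K$. For $H<\infty$, choose $\gamma>H$ and $\tau>0$. The *proximal attack* $P$ returns the points $\delta_k$ with weights $q_k$, where

$$\delta_k=\operatorname*{arg\,max}_{\delta\in\Delta}\Big\{f(\delta)-\frac\gamma2\|\delta-z_k\|^2\Big\},\qquad q_k=\frac{e^{f^\gamma(z_k)/\tau}}{\sum_je^{f^\gamma(z_j)/\tau}}.\tag{7}$$

Each maximization is strongly concave. For $H=\infty$, take $\gamma=\infty$ and $\delta_k=z_k$.

**Theorem 4 (Optimality of the proximal attack).** The attack $P$ is conservative and has anchors $z_1,\dots,z_K$. For every $f\in\mathcal F_H$,

$$\Psi_P(f)\ \ge\ \mathbb E\max_kf^H(z_k)-\tau\log K-\tfrac12(\gamma-H)D^2,\tag{8}$$

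where the last term is omitted if $H=\infty$. Consequently

$$\sup_A\Psi_A(f)=\mathbb E\max_kf^H(z_k),\tag{9}$$

the supremum being over all conservative attacks whose anchors have the given law.

*Proof.* Let $H$ be finite. If $f$ is constant near $z_k$, then $z_k$ is a local maximizer of the strongly concave function in (7). Hence $\delta_k=z_k$, and the $z_k$ are anchors. Put

$$J(f)=\mathbb E\ \tau\log\frac1K\sum_ke^{f^\gamma(z_k)/\tau}.$$

Along each smooth piece of a path $F$, the maximizers are unique. Danskin's theorem gives $\frac{\mathrm d}{\mathrm ds}F_s^\gamma(z_k)=F_s'(\delta_k)$, and so $\frac{\mathrm d}{\mathrm ds}J(F_s)=\langle P(F_s),F_s'\rangle$. Thus $P$ is conservative, and $\Psi_P=J$ because $J(0)=0$. For $H=\infty$ the same identities hold directly.

Keeping the largest term of the sum gives $J(f)\ge\mathbb E\max_kf^\gamma(z_k)-\tau\log K$. For finite $H$ we also have $f^\gamma\ge f^H-(\gamma-H)D^2/2$ on $\Delta$. This proves (8). Letting $\tau\to0$ and $\gamma\to H$, and using (6), proves (9). ▫

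The error in (8) does not depend on $f$. One attack therefore dominates all its conservative competitors on all losses, up to any prescribed error. For $H=\infty$ it is the fixed-candidate Gibbs adversary analysed by Sert (2026).

### 3.5 Algorithm and stochastic gradient guarantee

For finite $H$, the attack (7) requires three changes to SMAT. Each chain is penalized for leaving its start, it takes ordinary gradient steps, and the Gibbs weights use the penalized values. Let $\Lambda$ be a Lipschitz constant of $\nabla_\delta\ell$ in $\delta$.

**Algorithm 1: Proximal smoothed adversarial training**

Input: law of the starts, chain length $s$, penalty $\gamma>H$, temperature $\tau$, step size $\eta$.

1. At each iteration, draw an example $\xi$ and starts $z_1,\dots,z_K$.
2. Put $\phi_k(\delta)=\ell_\xi(\theta,\delta)-\frac\gamma2\|\delta-z_k\|^2$ and $\hat\delta_k=z_k$.
3. Repeat $s$ times: $\hat\delta_k\leftarrow\Pi_\Delta\big(\hat\delta_k+\nabla\phi_k(\hat\delta_k)/(\Lambda+\gamma)\big)$.
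4. Form probability weights $\hat q_k\propto\exp(\phi_k(\hat\delta_k)/\tau)$.
5. Set $\theta\leftarrow\theta-\eta\sum_k\hat q_k\nabla_\theta\ell_\xi(\theta,\hat\delta_k)$.

**Proposition 5 (Finite chains).** Consider a smooth problem with $H<\infty$. Suppose that $\nabla_\theta\ell$ has norm at most $G$, is $\beta$-Lipschitz in $\theta$, and is $L$-Lipschitz in $\delta$. Put

$$\bar\beta=\beta+\frac{L^2}{\gamma-H}+\frac{G^2}\tau,\qquad \mu=\frac{\gamma-H}{\Lambda+\gamma},\qquad b=\Big(LD+\frac{G(\Lambda+\gamma)D^2}{2\tau}\Big)(1-\mu)^{s-1}.$$

For $s\ge1$ and $\eta\le1/\bar\beta$, Algorithm 1 satisfies

$$\frac1T\sum_{t<T}\mathbb E\|\nabla R_P(\theta_t)\|^2\le\frac{2(R_P(\theta_0)-\inf R_P)}{\eta T}+\bar\beta\eta G^2+b^2.\tag{10}$$

*Proof.* The mixed derivative of $\ell$ has norm at most $L$. By strong concavity, the exact maximizer $\delta_k$ is $L/(\gamma-H)$-Lipschitz in $\theta$. The penalized maximum has gradient $\nabla_\theta\ell_\xi(\theta,\delta_k)$, which is therefore $(\beta+L^2/(\gamma-H))$-Lipschitz, as in Sinha et al. (2018). For functions with gradients bounded by $G$, log-mean-exp adds at most $G^2/\tau$ to this constant (Sert, 2026, Theorem 6). Hence $\nabla R_P$ is $\bar\beta$-Lipschitz.

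The function $-\phi_k$ is $(\gamma-H)$-strongly convex and has a $(\Lambda+\gamma)$-Lipschitz gradient. The standard projected gradient estimates give

$$\|\hat\delta_k-\delta_k\|\le D(1-\mu)^s,\qquad 0\le\phi_k(\delta_k)-\phi_k(\hat\delta_k)\le\tfrac12(\Lambda+\gamma)D^2(1-\mu)^{2(s-1)}.$$

The softmax at temperature $\tau$ is $1/\tau$-Lipschitz from $\|\cdot\|_\infty$ to $\|\cdot\|_1$. The computed gradient is thus within $b$ of the exact one, whose mean is $\nabla R_P$. Its variance is at most $G^2$. For an objective with $\bar\beta$-Lipschitz gradient, these bias and variance bounds give (10) by Lemma 7 of Sert (2026), which follows Ghadimi & Lan (2013). ▫

With the other constants fixed, an expected gradient norm $\zeta$ at a random iterate needs $O(\zeta^{-4})$ updates and $O(\log(1/\zeta))$ steps per chain. The candidates are regenerated at every update.

## 4 Results and Discussion

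Section 4.1 applies the bound to PGD and SMAT, and Section 4.2 counts the anchors needed for a strong conservative attack. Section 4.3 quantifies the failure of convergence. Section 4.4 treats attacks that read the weights, and Section 4.5 lists the limitations.

### 4.1 Longer chains do not restore an objective

In SMAT, $\Delta$ is a box inside $[-\varepsilon,\varepsilon]^d$. Each chain starts at the projection of a uniform point of that cube and takes $s$ projected sign-gradient steps of size $2.5\varepsilon/s$.

**Corollary 6 (SMAT is not conservative).** For all $d,K,s\ge1$, $\tau>0$, and $H\in(0,\infty]$, SMAT is not conservative. Theorem 2 therefore applies to it, and to PGD training as the case $K=1$.

*Proof.* Take $f(\delta)=\sum_i\delta_i$. Every chain reaches the unique maximizing vertex, so (3) equals $\max f$. We have $f^H(z)<\max f$ unless $z$ is that vertex. With positive probability no start equals the vertex. Hence (6) fails. ▫

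Proposition 11 of Sert (2026) shows that freezing the candidates is harmless near a point where they are regular, smoothly varying local maximizers. Corollary 6 shows that these local identities do not extend to a global objective.

### 4.2 How many anchors a strong attack needs

From here on $\Delta=[-\varepsilon,\varepsilon]^d$. Call an attack *$\alpha$-effective* if, for every affine $f$,

$$\langle A(f),f\rangle-f(0)\ge\alpha\,(\max f-f(0)).\tag{11}$$

This asks nothing on nonlinear losses. One sign-gradient step from the centre (Goodfellow et al., 2015) is $1$-effective, and so is SMAT. For $0<\alpha<1$, put

$$I(\alpha)=\frac{1+\alpha}2\log(1+\alpha)+\frac{1-\alpha}2\log(1-\alpha)=\sup_{\lambda\ge0}\{\lambda\alpha-\log\cosh\lambda\}.$$

For $v\in\{-1,1\}^d$, let $u_v(\delta)=\langle v,\delta\rangle/(\varepsilon d)$. This function has range $[-1,1]$, and $\|\nabla u_v\|^2=1/(\varepsilon^2d)$.

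**Theorem 7 (Sharp number of anchors).** Fix $\alpha\in(0,1)$ and $H\in(0,\infty]$. A conservative $\alpha$-effective attack with $K$ anchors has $K\ge e^{dI(\alpha)}$. Returning the best of $K$ independent uniform vertices is conservative, and it is $\alpha$-effective for some $K=e^{dI(\alpha)+o(d)}$.

*Proof.* For $a>0$, effectiveness gives $\Psi_A(au_v)\ge\alpha a$. Dropping the constraint in (4) gives

$$(au_v)^H(z)\le au_v(z)+\frac{a^2}{2H\varepsilon^2d}.$$

Apply (6), divide by $a$, and let $a\to0$. This gives $\mathbb E\max_ku_v(z_k)\ge\alpha$ for every $v$. Now take $v$ uniform and independent of the seed. For $\lambda\ge0$, Jensen's inequality gives

$$e^{\lambda d\alpha}\le\sum_k\mathbb E\,e^{\lambda d\,u_v(z_k)}\le K(\cosh\lambda)^d.$$

Optimizing over $\lambda$ proves the lower bound.

For the upper bound, note that $s\mapsto\max_kF_s(z_k)$ is Lipschitz along any path. For almost every $s$, its derivative is $F_s'(z_k)$ at each maximizing $k$. Best-of-$K$ search is therefore conservative.

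Let $f$ be affine with gradient $g$, and let $v_i=\operatorname{sign}g_i$, taking $v_i=1$ if $g_i=0$. Let $k^*$ be the first index maximizing $u_v(z_k)$, and put $m=\mathbb E\,u_v(z_{k^*})$. Symmetry among the coordinates gives $\mathbb E[v_iz_{k^*,i}]=\varepsilon m$ for every $i$. Hence $\mathbb E\langle g,z_{k^*}\rangle=m\varepsilon\|g\|_1$, and the attack is $m$-effective.

Fix $\rho>0$ and choose $\alpha_1\in(\alpha,1)$ with $I(\alpha_1)<I(\alpha)+\rho$. By Stirling's formula, one vertex has $u_v\ge\alpha_1$ with probability $e^{-dI(\alpha_1)-o(d)}$. For $K\ge e^{d(I(\alpha)+\rho)}$ we thus have $m\ge\alpha_1-o(1)$, which exceeds $\alpha$ for large $d$. Since $\rho$ is arbitrary, the claim follows. ▫

For $d=784$ and $\alpha=1/2$, the lower bound exceeds $10^{44}$. Without the requirement of an objective, one gradient query achieves $\alpha=1$. The proximal attack with few starts is consistent with the theorem, because it moves little when the slope is small.

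### 4.3 One problem on which all effective attacks cycle

The constants in Theorem 2 grow when the work around the loop is small. The next result shows that the defect of an effective attack is not small. One problem with controlled derivatives serves for all such attacks.

**Theorem 8 (Uniform failure of convergence).** There is an absolute constant $C$ with the following property. Let $H<\infty$, $\beta>0$, and $\alpha\in(0,1]$, and put $G=\varepsilon\sqrt{C\beta Hd}$. There is a smooth problem, periodic in one scalar weight, such that:

1. The losses are convex in $\delta$ with $H$-Lipschitz gradient. They satisfy $|\partial_\theta\ell|\le G$, $|\partial_\theta^2\ell|\le\beta$, and $\|\nabla_\delta\partial_\theta\ell\|\le\sqrt{C\beta H}$.
2. Every $\alpha$-effective attack with $K\le\frac{\alpha^2}4e^{\alpha^2d/32}$ anchors satisfies
$$V_A(\theta)\ge\frac{\alpha^2G}{8C}\qquad\text{for all }\theta.\tag{12}$$
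3. For deterministic, positive, bounded step sizes with $\sum_t\eta_t=\infty$, the iterates (1) tend to $-\infty$ almost surely. This holds even if each iteration chooses a new attack of this kind from the past history.

*Proof.* Put $S=H\varepsilon^2d$ and define

$$f_v=\frac{S\alpha}2u_v,\qquad g_v=\frac S2\Big(u_v-\frac\alpha4\Big)_+^2+\frac{S\alpha^2}4.$$

Both functions are convex, have $H$-Lipschitz gradients, and are bounded by $S$ in absolute value. Their gradients have norm at most $\sqrt{SH}$. Completing the square shows that $g_v\ge f_v$.

Let $F^v$ be the triangle $0\to f_v\to g_v\to0$, with $v$ uniform on $\{-1,1\}^d$. By (11), the first side has work at least $S\alpha^2/2$. The second has nonnegative work.

On the third side every loss is constant on $\{u_v<\alpha/4\}$. If all anchors lie in this set, the attack returns points where $g_v=S\alpha^2/4$. Otherwise $g_v$ is larger by at most $S/2$. By Hoeffding's inequality, the second case has probability at most $Ke^{-\alpha^2d/32}\le\alpha^2/4$. Therefore

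$$\mathbb E_vW_A(F^v)\ge S\alpha^2\Big(\frac12-\frac14-\frac18\Big)=\frac{S\alpha^2}8.\tag{13}$$

Parametrize the triangle as $F^v_s=p_1(s)f_v+p_2(s)g_v$, with fixed smooth $1$-periodic functions satisfying $p_1,p_2\ge0$ and $p_1+p_2\le1$. Let $C$ bound both $|p_1'|+|p_2'|$ and $|p_1''|+|p_2''|$. The example is $\xi=(v,\varphi)$, where $\varphi$ is independent of $v$ and uniform on $[0,1]$. Define

$$\ell_\xi(\theta,\cdot)=F^v_{\varphi+\kappa\theta},\qquad \kappa=\sqrt{\beta/(CS)}.$$

Part 1 follows by differentiation, since $G=CS\kappa$. Averaging over $\varphi$ gives $V_A(\theta)=\kappa\,\mathbb E_vW_A(F^v)$ for every $\theta$. So (13) gives part 2.

For part 3, the current example is independent of the past. Hence (12) bounds the conditional mean of each stochastic gradient in (1), and these gradients are bounded by $G$. Let $a_t=\sum_{i\le t}\eta_i$. Bounded step sizes give $\sum_t\eta_t^2/a_t^2<\infty$. The strong law for martingales now yields $\limsup_t\theta_{t+1}/a_t\le-\alpha^2G/(8C)$ almost surely. ▫

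The weight is an angle, so the model goes round the same family of losses forever. Part 3 covers annealed temperatures, growing chains, and starts learned from earlier examples, as long as each attack meets the conditions of part 2.

**Remark 1 (The drift can raise the risk).** The worst-case risk in this problem is constant. Add a smooth periodic function $r(\theta)$ with $|r'|\le\alpha^2G/(16C)$ to every loss. Effectiveness and the anchor property are unaffected by added constants, so half of (12) remains. The worst-case risk is now $r$ plus a constant. With a long period, it rises and falls forever by as large an amount as we choose.

### 4.4 Attacks that read the weights

An attack that inspects the network need not have few anchors. We show that an obstruction remains. Let $\Delta=[-1,1]^d$, and take as the loss the output of the network

$$f_\theta(\delta)=\theta_0+\langle\theta_{\rm lin},\delta\rangle+\sum_{j=1}^m\theta_j\big(\langle w_j,\delta\rangle-b_j\big)_+,\qquad \theta\in[-1,1]^{1+d+m}.\tag{14}$$

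The rational hidden weights $(w_j,b_j)$ form the architecture. A *white-box attack* is a randomized algorithm that receives the architecture, may read the binary digits of $\theta$, and returns a point of $\Delta$. Its running time is polynomial in the length of the architecture. Work along a path of weights is defined as before, with the attack run on those weights.

We use the following theorem of Chan (2016). For every $k\ge3$ and $\rho>0$, it is NP-hard to distinguish Boolean $k$-ary constraint satisfaction instances of value at least $1-\rho$ from those of value at most $2k/2^k+\rho$. The value is the largest fraction of constraints satisfied by one assignment.

**Theorem 9 (White-box hardness).** For every $\alpha\in(0,1)$ there is $c>0$ such that, unless NP = RP, no white-box attack has both of these properties on every architecture:

1. It satisfies (11) whenever $\theta_1=\dots=\theta_m=0$ and $\max f_\theta-f_\theta(0)\ge c$.
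2. Its work around every triangle of weights is at most $c$.

*Proof.* By decreasing $\alpha$, we may assume that it is rational. Put $a=\alpha/2$. Fix $k\ge3$ with $\frac\alpha4e^{kI(a)}\ge8k$, and set $c=\alpha2^{-k}/12$. Suppose that an attack has both properties.

Take a Boolean $k$-ary instance. Write each constraint as a disjoint union of conjunctions of $k$ literals on distinct variables. This preserves the number of constraints satisfied by every assignment. Let $m\ge1$ be the number of conjunctions, and let $\mathrm{OPT}$ be the largest fraction that can be satisfied together. A random assignment shows that $\mathrm{OPT}\ge2^{-k}$.

Encode truth values by $\pm1$, and let $u_j(\delta)$ be the average of the signed coordinates in conjunction $j$. Let $\mathcal J$ be the set of conjunctions satisfied by an optimal assignment. Define

$$f=\frac1m\sum_{j=1}^m(u_j-a)_+,\qquad h=\frac1m\sum_{j\in\mathcal J}(u_j-a).$$

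Use the hidden units $((u_j-a)/m)_+$. Then $f$ has all $\theta_j=1$ for $j\ge1$ and no affine part, while $h$ uses only the affine part of (14). We have

$$h\le f,\qquad h(0)=-a\,\mathrm{OPT},\qquad \max h-h(0)=\mathrm{OPT}.$$

Consider the triangle $0\to h\to f\to0$. At the point $th$ with $t\ge c/\mathrm{OPT}$, property 1 gives $\langle A(th),h\rangle\ge(\alpha-a)\mathrm{OPT}$. For smaller $t$, use $h\ge-(1+a)\mathrm{OPT}$. The first side thus has work at least $\frac\alpha2\mathrm{OPT}-2c$. The second has nonnegative work, and the third has work $-\Psi_A(f)$. Property 2 gives

$$\Psi_A(f)\ge\tfrac\alpha2\mathrm{OPT}-3c\ge\tfrac\alpha4\mathrm{OPT}.\tag{15}$$

The following algorithm does not use $h$. Draw $t$ uniformly from $[0,1]$, generating its digits on demand, and run the attack on $tf$ to obtain $\delta$. Round $\delta$ to a random vertex $x$ with mean $\delta$. Since $f$ is convex, $\mathbb Ef(x)\ge\Psi_A(f)$. Also $f(x)$ is at most the fraction of conjunctions with $u_j(x)>a$.

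Finally, flip each coordinate of $x$ independently with probability $(1-a)/2$. Biased rounding of this kind is used by Hast (2005). A conjunction with $u_j(x)>a$ has more than $k(1+a)/2$ true literals. It becomes satisfied with probability at least

$$\Big(\frac{1+a}2\Big)^{k(1+a)/2}\Big(\frac{1-a}2\Big)^{k(1-a)/2}=2^{-k}e^{kI(a)}.$$

By (15) and the choice of $k$, the expected number of satisfied constraints is at least $8k/2^k$ times the optimum.

If the original instance has value at least $1/2$, the expected satisfied fraction is at least $4k/2^k$. It then exceeds $3k/2^k$ with probability at least $k/2^k$. If the instance has value at most $3k/2^k$, this never happens. Repetition gives a randomized polynomial-time algorithm with one-sided error for Chan's problem with $\rho=2^{-k}$. Hence NP = RP. ▫

The loss (14) is linear in the trained weights. The obstruction therefore arises even when only the output layer is trained.

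### 4.5 Limitations

Conservativity is a requirement over a whole class of problems. An attack that fails it may still converge, and may give robust networks, on particular data. We ran no experiments, and we do not claim that Algorithm 1 improves robust accuracy. It needs a curvature bound, which may be very large for a deep network.

The class $\mathcal F_H$ bounds curvature from above only. The loop in Theorem 3 can have large negative curvature when $\rho$ is small. Theorem 8 uses two-sided bounds. Theorem 4 assumes exact penalized maximizers, and Proposition 5 bounds the effect of finite chains.

In Theorems 2 to 8, the attack sees an example only through its current loss. These results do not cover attacks that remember that example across epochs or evaluate it at other weights. None of our results covers updates that differentiate through the attack or use certified upper bounds.

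## 5 Conclusion

We asked which attacks keep the frozen-perturbation update a gradient on every smooth problem. For anchored attacks on losses of curvature at most $H$, we found the largest possible objective exactly. It depends on the anchors and on $H$, and longer chains cannot raise it. Penalized ascent from the anchors, combined with Gibbs weights, approaches it on all losses at once. Without a curvature bound, fixed candidates are already optimal.

On the cube, an attack with a fixed gain on all affine losses needs exponentially many anchors to be conservative. With subexponentially many, it makes training cycle on one explicit problem. Access to the weights does not restore an objective on all networks of the form (14), unless NP = RP. A general gradient-descent analysis of PGD training must therefore restrict the problems it covers. Which restricted network classes admit strong conservative attacks remains open.
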